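\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Eop}{\mathbb{E}}
\newcommand{\Pop}{\mathbb{P}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\tP}{\widetilde{\mathbb{P}}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Ind}[1]{\mathbf{1}_{\{#1\}}}
\renewcommand{\labelenumi}{(\alph{enumi})}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[A short solution of a Bayesian reinsurance problem]{A short solution of a Bayesian investment and reinsurance problem with dependent risks}
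\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A catastrophe can produce a large insurance claim and a fall in share prices at the same moment. B\"auerle and Leimcke have determined how an insurer with exponential utility should invest and reinsure in this situation. In their model the claim intensity is known, the invested amount is bounded, and the claim size density has to be learned from finitely many candidates, each with all exponential moments. We give a short and self-contained proof of their main theorem. The Hamilton-Jacobi-Bellman equation is solved by Picard iteration, and a single identity verifies the solution. Neither the dynamic programming principle nor nonsmooth analysis is needed. The proof also shows that the value function is continuously differentiable in time, and it yields an explicit level beyond which the bound on the investment has no effect.
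\end{abstract}

\maketitle

\noindent{\small\textsc{Key words:} Risk Theory, Stochastic Control, Bayesian Model, HJB Equation, Picard Iteration\\
\textsc{JEL:} C61, C11, G22}

\section{Introduction}

An insurer who invests its surplus can be hit twice by one disaster, through the claims it has to pay and through the assets it holds. Often it does not even know the distribution of the claims. B\"auerle and Leimcke \cite{BL} combine these two features. In their model each claim above a threshold makes the stock price fall by a random fraction, and the claim size distribution is learned in a Bayesian way. Their main result \cite[Theorem~4.5]{BL} expresses the maximal expected exponential utility through a function $g$ of time and posterior, shows that $g$ solves a Hamilton-Jacobi-Bellman (HJB) equation with Clarke's subdifferential in place of the time derivative, and identifies the optimal strategy. The model and all numbers that we quote from \cite{BL} are those of the arXiv version of March 2021.

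Generalized HJB equations of this kind appear in \cite{BR,LB,BL21} for problems with an unobservable jump intensity, and in \cite{Re} for a variant of the present problem. Other methods have been applied to related models. In \cite{BC} a reinsurance problem under partial information, without a risky asset, is solved by backward stochastic differential equations. The authors of \cite{CCC} allow common shocks to claims and prices and work with classical solutions, but under full information.

The proof in \cite{BL} starts from the value function. It obtains boundedness, concavity and a Lipschitz property by adapting arguments from \cite{BR,BL21}. It then derives a semimartingale decomposition from It\^o's product rule with jumps and controls the martingale parts with a Dol\'eans-Dade exponential. Finally it proves two inequalities by dynamic programming with $\varepsilon$-optimal strategies and extends them to points of non-differentiability with Clarke's calculus.

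Our first contribution is a proof of the whole theorem without these steps. It rests on two observations. Since the claim intensity is known, the posterior does not move between claims. The HJB equation for $g$ therefore contains no derivative with respect to the posterior. It is an {\em ordinary} differential equation in a space of continuous functions, with a Lipschitz right-hand side, and Picard iteration solves it. Moreover, the Brownian motion can be absorbed into a change of measure which does not affect the claims. What remains is absolutely continuous between claims, so the fundamental theorem of calculus suffices for the verification. The only results of stochastic analysis that we quote are Novikov's criterion with optional sampling and the compensation formula for marked Poisson processes.

The tools themselves are not new. Treating the Bellman equation of a controlled jump process as a differential equation in a function space is classical, see \cite{Pl}. Closest to our argument is that of Ghosh and Saha \cite[Section~2]{GS}, who combine a fixed point theorem with a Feynman-Kac identity for risk-sensitive control of Markov chains. Their result concerns a countable state space, Markov controls and bounded running and terminal costs. It does not cover our problem, which has a controlled Brownian term, unbounded losses at the jumps and history-dependent strategies. Removing a Brownian integral by a strategy-dependent change of measure is a familiar device in risk-sensitive portfolio theory, see \cite{KN}. The model, the separation of the wealth variable and the formula for the optimal strategy are due to \cite{BL}.

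Our second contribution is that the conclusion becomes stronger. The function $g$ is continuously differentiable in time, which was thought unlikely in \cite[Section~4.1]{BL}, so the subdifferential is always a single point. Furthermore, the formula for the optimal strategy requires the bound $K$ on the investment to be large. This condition is implicit because $g$ itself depends on $K$. We show that it holds for all $K$ above an explicit constant.

The outline is as follows. Section~\ref{sec:model} sets up the model, and Section~\ref{sec:learn} introduces the filter and the change of measure. In Section~\ref{sec:sol} we solve the problem; the main result is Theorem~\ref{th:main}. Section~\ref{sec:bounds}, on which the proof of that theorem does not depend, treats the constant $K$ and other classes of strategies and solutions. The appendix states the standard facts we use and contains the proofs of the verification and existence results.

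\section{The Investment and Reinsurance Model}\label{sec:model}

Fix a horizon $T>0$. We describe the model started at a time $t\in[0,T]$ with capital $x\in\R$ and prior $p\in\Delta_m:=\{p\in\R_+^m:\sum_j p_j=1\}$. The unit vectors in $\Delta_m$ are $e_1,\ldots,e_m$.

\subsection{The claims}
Claims occur at the points $t<T_1<T_2<\ldots$ of a Poisson process with rate $\lambda>0$. An unobservable parameter $\vartheta\in\{1,\ldots,m\}$ has distribution $p$. Given $\vartheta=j$, the claim sizes $Y_1,Y_2,\ldots$ are i.i.d.\ with density $f_j$ on $(0,\infty)$. We assume that
\[
M_j(a):=\int_0^\infty e^{ay}f_j(y)\,dy<\infty\qquad\text{for all }a\in\R\text{ and all }j.
\]

\subsection{The financial market}
There is a bond with interest rate $r\in\R$ and a stock. Between claims the stock follows a geometric Brownian motion with drift $\mu\in\R$ and volatility $\sigma>0$, driven by a Brownian motion $W$ with $W_t=0$. If $Y_n$ exceeds a threshold $L>0$, the stock loses the fraction $Z_n$ of its value at time $T_n$. The $Z_n$ are i.i.d.\ with distribution $Q$ on $(0,1)$. The four objects $W$, $(T_n)$, $(Z_n)$ and $(\vartheta,(Y_n))$ are independent. We write $\Psi:=(T_n,(Y_n,Z_n))_{n\ge1}$ and $E:=(0,\infty)\times(0,1)$.

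Let $\Pop^{t,p}$ be the law of $(\vartheta,W,\Psi)$ on the canonical space, so that $\Pop^{t,p}=\sum_jp_j\Pop^{t,e_j}$. Observing prices and $\Psi$ amounts to knowing the filtration $\mathfrak G=(\cG_s)_{s\in[t,T]}$ generated by $W$ and $\Psi$. Completions and stochastic integrals are taken under the uniform prior. They are then valid for all $p$ simultaneously.

\subsection{The strategies}
At time $s$ the insurer holds the amount $\xi_s$ in the stock and retains the fraction $b_s$ of each claim. Fix $K>0$ and put $D:=[-K,K]\times[0,1]$.

\begin{definition}\label{def:str}
A \emph{strategy} is a $\mathfrak G$-predictable process $u=(\xi_s,b_s)_{s\in[t,T]}$ with values in $D$. The set of strategies is denoted by $\cU[t,T]$.
\end{definition}

In \cite{BL} strategies are also required to be c\`adl\`ag, although the optimal strategy found there is left-continuous. Corollary~\ref{co:cont} shows that this requirement does not change the value.

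After paying for reinsurance the insurer earns premiums at the rate $c(b):=(\eta-\theta)\kappa+(1+\theta)\kappa b$, where $\theta>\eta>0$ and $\kappa>0$. Under the action $u=(\xi,b)$, a claim with mark $(y,z)\in E$ causes the total loss
\[
\ell(u,y,z):=by+\xi z\Ind{y>L}.
\]
Thus the surplus starts at $X^u_t=x$ and satisfies
\begin{equation}\label{eq:X}
dX^u_s=\big(rX^u_s+(\mu-r)\xi_s+c(b_s)\big)ds+\sigma\xi_s\,dW_s-\int_E\ell(u_s,y,z)\,\Psi(ds,d(y,z)).
\end{equation}

\subsection{The optimization problem}
For a risk aversion $\alpha>0$ we want to determine
\begin{equation}\label{P}\tag{P}
V(t,x,p):=\sup_{u\in\cU[t,T]}\Eop^{t,p}\big[-e^{-\alpha X^u_T}\big]
\end{equation}
together with a strategy that attains the supremum. We abbreviate
\[
\alpha_s:=\alpha e^{r(T-s)},\qquad\bar\alpha:=\alpha e^{|r|T},\qquad\bar M:=\max_jM_j(\bar\alpha).
\]

\section{Learning and a Change of Measure}\label{sec:learn}

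\subsection{The filter}
For $q\in\Delta_m$ let
\[
f_q:=\sum_{j=1}^mq_jf_j,\qquad\nu_q(d(y,z)):=\lambda f_q(y)\,dy\,Q(dz),\qquad J(q,y):=\Big(\frac{q_jf_j(y)}{f_q(y)}\Big)_{j=1,\ldots,m},
\]
with $J(q,y):=q$ if $f_q(y)=0$. The filter $(p_s)_{s\in[t,T]}$ starts at $p_{t-}=p_t=p$, is constant between claims, and jumps to $p_{T_n}=J(p_{T_n-},Y_n)$. By Bayes' rule, $p_s$ is the conditional distribution of $\vartheta$ given $\cG_s$.

\subsection{The reduced problem}
For $u=(\xi,b)\in\R^2$ put
\[
k(s,u):=\tfrac12\alpha_s^2\sigma^2\xi^2-\alpha_s\big((\mu-r)\xi+c(b)\big),
\]
and for a strategy $u\in\cU[t,T]$ define
\begin{align*}
\cE_s&:=\exp\Big\{-\int_t^s\alpha_v\sigma\xi_v\,dW_v-\frac12\int_t^s\alpha_v^2\sigma^2\xi_v^2\,dv\Big\},\\
R_s&:=\exp\Big\{\int_t^sk(v,u_v)\,dv+\sum_{T_n\le s}\alpha_{T_n}\ell(u_{T_n},Y_n,Z_n)\Big\}.
\end{align*}
Solving the linear equation \eqref{eq:X} gives $e^{-\alpha X^u_T}=e^{-\alpha_tx}\cE_TR_T$. Hence
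\begin{equation}\label{eq:g}
V(t,x,p)=-e^{-\alpha_tx}g(t,p),\quad\text{where}\quad g(t,p):=\inf_{u\in\cU[t,T]}g^u(t,p),\quad g^u(t,p):=\Eop^{t,p}[\cE_TR_T].
\end{equation}
These are the functions of \cite[Eqs.~(4.11), (4.12)]{BL}. For fixed $t$, $p$ and $u$ we set $d\tP:=\cE_T\,d\Pop^{t,p}$, so that $g^u(t,p)=\tE[R_T]$. The claims behave in the same way under both measures.

\begin{proposition}\label{pr:comp}
The measure $\tP$ is a probability measure, and $\Psi$ has the same law under $\tP$ as under $\Pop^{t,p}$. For every $\mathfrak G$-predictable $\phi=\phi(s,y,z)\ge0$,
\[
\tE\sum_{T_n\le T}\phi(T_n,Y_n,Z_n)=\tE\int_t^T\!\!\int_E\phi(s,\cdot)\,d\nu_{p_s}\,ds.
\]
\end{proposition}

\begin{proof}
Write $\Eop=\Eop^{t,p}$. By independence, $W$ is a Brownian motion for the larger filtration $(\cG_s\vee\sigma(\Psi))$, so $\cE$ is a martingale for it by Lemma~\ref{le:nov}. In particular $\Eop[\cE_T\,|\,\Psi]=1$, which is the first assertion. Next,
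\begin{align*}
\tE\sum_{T_n\le T}\phi(T_n,Y_n,Z_n)&=\Eop\sum_{T_n\le T}\cE_{T_n}\phi(T_n,Y_n,Z_n)=\Eop\int_t^T\cE_s\int_E\phi(s,\cdot)\,d\nu_{e_\vartheta}\,ds\\
&=\Eop\int_t^T\cE_s\int_E\phi(s,\cdot)\,d\nu_{p_s}\,ds=\tE\int_t^T\!\!\int_E\phi(s,\cdot)\,d\nu_{p_s}\,ds.
\end{align*}
The first and last steps use Lemma~\ref{le:nov} at the times $T_n\wedge T$ and $s$. The second is Lemma~\ref{le:poi} under each $\Pop^{t,e_j}$, and the third follows by conditioning on $\cG_s$.
\end{proof}

\section{The Solution}\label{sec:sol}

\subsection{The HJB equation}
For a bounded Borel function $h$ on $[0,T]\times\Delta_m$ and $u\in\R^2$ let
\begin{align*}
\cL h(t,p;u)&:=\big(k(t,u)-\lambda\big)h(t,p)+\int_Eh(t,J(p,y))\,e^{\alpha_t\ell(u,y,z)}\,\nu_p(d(y,z)),\\
\cH h(t,p)&:=\inf_{u\in D}\cL h(t,p;u).
\end{align*}
The operator $\cL$ is the one in \cite[Eq.~(4.4)]{BL}. We call $h$ a \emph{classical solution} if $h$ and its time derivative $h_t$ are continuous on $[0,T]\times\Delta_m$ and
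\begin{equation}\label{HJB}
h_t+\cH h=0,\qquad h(T,\cdot)=1.
\end{equation}
The \emph{generalized HJB equation} of \cite{BL} has the same boundary condition and reads
\begin{equation}\label{gHJB}
\cH h(t,p)+\inf\partial^Ch(\cdot,p)(t)=0,\qquad(t,p)\in[0,T)\times\Delta_m.
\end{equation}
Clarke's subdifferential $\partial^C$ of a $C^1$ function consists of the derivative alone (see the appendix), so every classical solution satisfies \eqref{gHJB}. We will use the constants
\[
\beta:=\lambda+\max_{[0,T]\times D}|k|,\qquad C:=\beta+\lambda e^{\bar\alpha K}\bar M.
\]

\begin{lemma}\label{le:op}
Let $h$ and $\tilde h$ be bounded Borel functions on $[0,T]\times\Delta_m$.
\begin{enumerate}
\item We have $|\cH h-\cH\tilde h|(t,p)\le C\sup_q|h-\tilde h|(t,q)$.
\item If $h$ is continuous, then so are $\cL h$ on $[0,T]\times\Delta_m\times D$ and $\cH h$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $u\in D$ we have $\alpha_t\ell\le\bar\alpha(y+K)$ and hence $|\cL h(t,p;u)|\le C\sup_q|h(t,q)|$. As $\cL$ is linear, (a) follows. For (b), note that $h(t,J(p,y))f_p(y)$ is continuous in $(t,p)$ for each $y$. At points with $f_p(y)=0$ this holds because $h$ is bounded. Dominated convergence, with a multiple of $e^{\bar\alpha y}\sum_jf_j(y)$ as majorant, shows that $\cL h$ is continuous. So is its minimum over the compact set $D$.
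\end{proof}

\subsection{The candidate strategy}\label{sec:cand}
Let $h$ be continuous and positive, and fix $(t,p)$. The measure
\begin{equation}\label{eq:rho}
\rho(d(y,z)):=\frac{h(t,J(p,y))}{h(t,p)}\,\nu_p(d(y,z))
\end{equation}
is nonzero and has all exponential moments. We have to minimize
\[
\gamma(u):=\frac{\cL h(t,p;u)}{h(t,p)}=k(t,u)-\lambda+\int_Ee^{\alpha_t\ell(u,\cdot)}\,d\rho.
\]
Differentiation under the integral shows that $\partial_\xi\gamma=0$ and $\partial_b\gamma=0$ are equivalent to
\begin{align}
v_1(\xi,b)&:=\alpha_t\sigma^2\xi+\int_Ez\Ind{y>L}e^{\alpha_t\ell(u,\cdot)}\,d\rho=\mu-r,\label{foc1}\\
v_2(\xi,b)&:=\int_Ey\,e^{\alpha_t\ell(u,\cdot)}\,d\rho=(1+\theta)\kappa,\label{foc2}
\end{align}
respectively. The next proposition recovers the feedback rule of \cite[Eq.~(4.9)]{BL}.

\begin{proposition}\label{pr:cand}
The system \eqref{foc1}, \eqref{foc2} has a unique root $(r_1,r_2)\in\R^2$, and for $i=0,1$ the equation $v_1(\xi,i)=\mu-r$ has a unique root $a_i$. With $A:=v_2(r_1,0)$ and $B:=v_2(r_1,1)$, the point
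\begin{equation}\label{eq:zeta}
\zeta(t,p):=\begin{cases}(a_0,0),&(1+\theta)\kappa\le A,\\(a_1,1),&(1+\theta)\kappa\ge B,\\(r_1,r_2),&\text{otherwise},\end{cases}
\end{equation}
minimizes $\gamma$ over $\R\times[0,1]$. Over $D$ there is a unique minimizer $u^\star(t,p)$. It is continuous in $(t,p)$, and it equals $\zeta(t,p)$ whenever $\zeta(t,p)\in D$.
\end{proposition}

\begin{proof}
Both $k(t,\cdot)$ and the integral in $\gamma$ are convex. The first is strictly convex along lines on which $\xi$ varies, and the second along the remaining lines, because $y>0$. So $\gamma$ is strictly convex. Let $\bar y>0$ and $\bar z$ be the means of $y$ and $z\Ind{y>L}$ under $\rho/\rho(E)$, and use $\xi$ and $w:=b\bar y+\xi\bar z$ as coordinates. Jensen's inequality gives
\[
\gamma\ge\big(\tfrac12\alpha_t^2\sigma^2\xi^2+c_1\xi+c_0\big)+\big(\rho(E)e^{\alpha_tw}-\alpha_t(1+\theta)\kappa w/\bar y\big)
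\]
with constants $c_0,c_1$, so $\gamma(u)\to\infty$ as $|u|\to\infty$. Consequently $\gamma$, $\gamma(\cdot,0)$ and $\gamma(\cdot,1)$ each have exactly one critical point, which is their minimizer. These points are $(r_1,r_2)$, $a_0$ and $a_1$.

Since $v_2(r_1,\cdot)$ is strictly increasing, the cases in \eqref{eq:zeta} are $r_2\le0$, $r_2\ge1$ and $0<r_2<1$. If $r_2\le0$, the segment from any $u\in\R\times[0,1]$ to $(r_1,r_2)$ meets the line $b=0$, and by convexity $\gamma\le\gamma(u)$ on this segment. Hence $\gamma(a_0,0)\le\gamma(u)$. The case $r_2\ge1$ is symmetric, and the third case is clear.

Strict convexity gives a unique minimizer over $D$, which must be $\zeta(t,p)$ if that point lies in $D$. If $(t_n,q_n)\to(t,p)$, then by Lemma~\ref{le:op}(b) every limit point of $u^\star(t_n,q_n)$ is a minimizer at $(t,p)$. As $D$ is compact, $u^\star$ is continuous.
\end{proof}

\subsection{Verification}
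A classical solution tells us exactly how much any strategy loses against the optimum. The proofs for this subsection and the next are in the appendix.

\begin{theorem}\label{th:veri}
Let $h$ be a positive classical solution of \eqref{HJB}. Then for all $(t,p)$ and all $u\in\cU[t,T]$,
\begin{equation}\label{eq:id}
g^u(t,p)=h(t,p)+\tE\int_t^TR_s\big(\cL h(s,p_s;u_s)-\cH h(s,p_s)\big)\,ds.
\end{equation}
Consequently $g=h$, and $u$ is optimal for \eqref{P} if and only if $u_s=u^\star(s,p_{s-})$ holds $ds\otimes\Pop^{t,p}$-almost everywhere.
\end{theorem}

\subsection{Existence and the main result}
It remains to produce a solution, which is a purely analytic task.

\begin{lemma}\label{le:ex}
Equation \eqref{HJB} has a positive classical solution.
\end{lemma}

Together these results give \cite[Theorem~4.5]{BL} in the following sharper form.

\begin{theorem}\label{th:main}
In the model of Section~\ref{sec:model}, with any $K>0$, the following holds.
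\begin{enumerate}
\item The value function of \eqref{P} is
\[
V(t,x,p)=-e^{-\alpha xe^{r(T-t)}}g(t,p),\qquad(t,x,p)\in[0,T]\times\R\times\Delta_m,
\]
and the function $g$ from \eqref{eq:g} is a positive classical solution of \eqref{HJB}. In particular $g(T,\cdot)=1$, and $g$ satisfies the generalized HJB equation \eqref{gHJB}.
\item Form $u^\star$ and $\zeta$ with $h=g$. Then $(u^\star(s,p_{s-}))_{s\in[t,T]}$ is an optimal strategy, and it is the only one up to $ds\otimes\Pop^{t,p}$-null sets.
\item If $K$ is so large that $\zeta$ takes its values in $D$, this strategy is $(\xi^\star_s,b^\star_s)=\zeta(s,p_{s-})$.
\end{enumerate}
\end{theorem}

The proviso in (c) only says that the rule $\zeta$ respects the bound $K$. It corresponds to the standing assumption of \cite{BL} that $K$ is large, and we show next that it holds for all large $K$.

\section{Bounds and Complements}\label{sec:bounds}

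\subsection{The size of the investment}
We use the linearity of $g^u$ in the prior, an idea taken from \cite[Proposition~5.2]{BL}. The upper bound below is \cite[Theorem~5.1]{BL}.

\begin{theorem}\label{th:K}
For every $K>0$, the first component $\xi$ of $\zeta(t,p)$, formed with $h=g$, satisfies
\[
\min\{0,\mu-r-\lambda\bar M\}\le\alpha_t\sigma^2\xi\le\mu-r.
\]
Hence $\zeta$ takes its values in $D$ whenever
\[
K\ge K_0:=\frac{e^{|r|T}\big(|\mu-r|+\lambda\bar M\big)}{\alpha\sigma^2}.
\]
In this range neither $g$ nor $\zeta$ depends on $K$.
\end{theorem}

\begin{proof}
Every strategy $u$ satisfies $g^u(t,q)=\sum_jq_jg^u(t,e_j)$ for all $q\in\Delta_m$. Since $g\le g^u$,
\[
\int_0^\infty e^{\bar\alpha y}g(t,J(p,y))f_p(y)\,dy\le\sum_{j=1}^mp_jg^u(t,e_j)M_j(\bar\alpha)\le\bar Mg^u(t,p).
\]
Taking the infimum over $u$ gives $\int e^{\bar\alpha y}d\rho\le\lambda\bar M$. In all three cases of \eqref{eq:zeta}, the point $\zeta(t,p)=(\xi,b)$ solves \eqref{foc1} and has $b\in[0,1]$. The integral in \eqref{foc1} is nonnegative. If $\xi<0$, then $\ell\le y$, and the integral is at most $\lambda\bar M$. This proves both bounds.

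For $K=K_0$, the minimum of $\cL g$ over $\R\times[0,1]$ is therefore attained in $D$. So the same function $g$ solves \eqref{HJB} for every larger $K$, and Theorem~\ref{th:veri} gives the last assertion.
\end{proof}

\begin{remark}
In \cite[Section~4.2]{BL} the largeness of $K$ is expressed as $|r_1|\le K$. It has to cover the boundary cases of \eqref{eq:zeta} as well. For example, let $m=1$ and $r=0$, so that $v_1$ and $v_2$ depend neither on $t$ nor on $K$, and let $f_1$ have mass above $L$. Choose $\mu=v_1(0,-1)$ and $(1+\theta)\kappa=v_2(0,-1)$. Then $r_1=0$, but $\zeta=(a_0,0)$ with $a_0<0$, because $v_1(0,0)>\mu$. For $K<|a_0|$ this point is not in $D$.
\end{remark}

\subsection{Other classes of strategies and solutions}
We first return to the comment after Definition~\ref{def:str}.

\begin{corollary}\label{co:cont}
The functions $g$ and $V$ do not change if only c\`adl\`ag strategies, or only continuous strategies, are admitted.
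\end{corollary}

\begin{proof}
The optimal strategy $u^\star_s:=u^\star(s,p_{s-})$ is left-continuous. Hence the continuous strategies $u^n_s:=n\int_{s-1/n}^su^\star_{v\vee t}\,dv$ converge to it pointwise. They are functions of $\Psi$ alone, so by Proposition~\ref{pr:comp} we may replace $\tE$ by $\Eop^{t,p}$ in \eqref{eq:id}. Dominated convergence, based on \eqref{eq:Gamma} below, gives $g^{u^n}(t,p)\to g(t,p)$.
\end{proof}

The verification theorem \cite[Theorem~4.3]{BL} concerns bounded solutions of \eqref{gHJB} that are Lipschitz in $t$ and continuous in $p$, with the convention that $\partial^C$ is replaced by the derivative wherever this exists. It follows from Theorem~\ref{th:main} and the next statement.

\begin{corollary}
Let $h$ be a bounded Borel function with $h(T,\cdot)=1$. Suppose that for each $p$ the function $h(\cdot,p)$ is Lipschitz and satisfies $h_t+\cH h=0$ for almost every $t$. Then $h=g$.
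\end{corollary}

\begin{proof}
We have $(h-g)(t,p)=\int_t^T(\cH h-\cH g)(s,p)\,ds$. Lemma~\ref{le:op}(a) and induction yield $|h-g|(t,p)\le\|h-g\|_\infty C^n(T-t)^n/n!$ for every $n$.
\end{proof}

\section{Appendix}

\subsection{Clarke's subdifferential}
This notion is needed only to read \eqref{gHJB}. For a Lipschitz function $\psi$ on $[0,T]$, the set $\partial^C\psi(t)$ consists of all $\varphi\in\R$ such that
\[
\varphi v\le\limsup_{s\to t,\ \varepsilon\downarrow0}\frac{\psi(s+\varepsilon v)-\psi(s)}{\varepsilon}\qquad\text{for all }v\in\R,
\]
where the arguments of $\psi$ stay in $[0,T]$; see \cite[Section~2.1]{Cl}. If $\psi$ is $C^1$, the right-hand side equals $\psi'(t)v$ by the mean value theorem, so $\partial^C\psi(t)=\{\psi'(t)\}$.

\subsection{Auxiliary results}
Two textbook facts were used in Proposition~\ref{pr:comp}. The first combines Novikov's criterion with optional sampling, see \cite[Corollary~3.5.13 and Theorem~1.3.22]{KS}. For the second see \cite[Theorem~VIII.T3]{Br}.

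\begin{lemma}\label{le:nov}
Let $W$ be a Brownian motion and $\psi$ a bounded predictable process for a filtration $(\mathcal F_s)_{s\in[t,T]}$. Then $\cE_s=\exp\{\int_t^s\psi_v\,dW_v-\frac12\int_t^s\psi_v^2\,dv\}$ is a martingale. Moreover, $\Eop[\cE_TG]=\Eop[\cE_\tau G]$ for every stopping time $\tau$ with values in $[t,T]$ and every $\mathcal F_\tau$-measurable $G\ge0$.
\end{lemma}

\begin{lemma}\label{le:poi}
Let $(T_n,(Y_n,Z_n))$ be a Poisson process on $(t,\infty)\times E$ with intensity $ds\otimes\nu$, where $\nu$ is finite. Let $\phi\ge0$ be predictable for the filtration generated by this process and an independent Brownian motion. Then
\[
\Eop\sum_{T_n\le T}\phi(T_n,Y_n,Z_n)=\Eop\int_t^T\!\!\int_E\phi(s,\cdot)\,d\nu\,ds.
\]
\end{lemma}

\subsection{Proofs}

\begin{proof}[Proof of Theorem~\ref{th:veri}]
Fix $t$, $p$ and $u$. The process $R$ is bounded by a function of the claims alone:
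\begin{equation}\label{eq:Gamma}
R_s\le\Gamma:=\exp\Big\{\beta T+\bar\alpha\sum_{T_n\le T}(Y_n+K)\Big\},\qquad\tE[\Gamma]=\Eop^{t,p}[\Gamma]\le e^{CT}.
\end{equation}
Here we used Proposition~\ref{pr:comp} and, given $\vartheta$, the moment generating function of a compound Poisson sum.

Between claims $p_s$ is constant and $R_sh(s,p_s)$ is absolutely continuous in $s$. Since $R_t=1$ and $h(T,\cdot)=1$, the fundamental theorem of calculus gives, path by path,
\[
R_T-h(t,p)=\int_t^TR_s\big(h_t(s,p_s)+k(s,u_s)h(s,p_s)\big)\,ds+\sum_{T_n\le T}\phi(T_n,Y_n,Z_n),
\]
where the jumps are described by the predictable function
\[
\phi(s,y,z):=R_{s-}\big(e^{\alpha_s\ell(u_s,y,z)}h(s,J(p_{s-},y))-h(s,p_{s-})\big).
\]
Both the $ds$-integrand and $\int_E|\phi(s,\cdot)|\,d\nu_{p_s}$ are bounded by a constant multiple of $\Gamma$. We may therefore take $\tE$ and apply Proposition~\ref{pr:comp} to the positive and negative parts of $\phi$. As $(R_{s-},p_{s-})=(R_s,p_s)$ for all but finitely many $s$, the result is
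\[
g^u(t,p)-h(t,p)=\tE\int_t^TR_s\big(h_t(s,p_s)+\cL h(s,p_s;u_s)\big)\,ds.
\]
Inserting $h_t=-\cH h$ proves \eqref{eq:id}.

The integrand in \eqref{eq:id} is nonnegative, and by Proposition~\ref{pr:cand} it vanishes exactly when $u_s=u^\star(s,p_s)$. The measures $\tP$ and $\Pop^{t,p}$ are equivalent. Hence $g^u(t,p)\ge h(t,p)$, with equality if and only if $u_s=u^\star(s,p_{s-})$ almost everywhere. The process $u^\star(s,p_{s-})$ is adapted, left-continuous and $D$-valued, so it is a strategy. Thus $g=h$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:ex}]
To obtain positivity we shift $\cH$ by $\beta$, as in the uniformization of Markov chains. Let $w_0:=0$ and
\begin{equation}\label{eq:picard}
w_{n+1}(t,p):=1+\int_t^T(\cH w_n+\beta w_n)(s,p)\,ds.
\end{equation}
Each $w_n$ is continuous by Lemma~\ref{le:op}(b). Since $k-\lambda+\beta\ge0$ on $[0,T]\times D$, we have $\cH w+\beta w\ge0$ whenever $w\ge0$. So $w_n\ge1$ for $n\ge1$. Lemma~\ref{le:op}(a) and induction give
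\[
|w_{n+1}-w_n|(t,p)\le\frac{(C+\beta)^n(T-t)^n}{n!}.
\]
Hence $w_n$ converges uniformly to a continuous function $w\ge1$, and $\cH w_n\to\cH w$ uniformly. Passing to the limit in \eqref{eq:picard} shows that $w(T,\cdot)=1$ and that $w$ has the continuous time derivative $-\cH w-\beta w$. At each fixed time $\cH$ is positively homogeneous, so $h(t,p):=e^{-\beta(T-t)}w(t,p)$ is a positive classical solution of \eqref{HJB}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Apply Theorem~\ref{th:veri} to the solution $h$ from Lemma~\ref{le:ex}. It gives $g=h$, which together with \eqref{eq:g} proves (a), and it gives (b). Part (c) is the last assertion of Proposition~\ref{pr:cand}.
\end{proof}

\end{document}
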